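# Tracking drifting least squares solutions, with near-tight bounds for incremental PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis on a growing data set must keep a top eigenvector current while rows are inserted. If rows are only deleted, polylogarithmically many matrix–vector products are known to suffice for the whole sequence. We show that insertions behave differently, and we determine their cost. For $T$ arbitrary insertions and relative accuracy $\epsilon$, the optimal number of products is $T^{1-\gamma^*(\epsilon)}$, where $\gamma^*(\epsilon)$ is of order $1/\log(1/\epsilon)$ up to a factor $\log\log(1/\epsilon)$. The upper bound comes from tracking the solutions of drifting least squares problems with a hierarchy of stale sketches, each of which squares the bias left by the previous one. To our knowledge it is the first polynomial improvement on recomputation that holds for every fixed $\epsilon$, and it applies to running time as well. The lower bound covers all randomised algorithms that reach the initial data through matrix–vector products. It shows that no polynomial improvement holds uniformly in $\epsilon$.

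## 1 Introduction

In many learning systems a principal component has to be available at all times while data continue to arrive. We consider a positive semidefinite matrix $A_0\in\mathbb R^{d\times d}$, which represents the data already stored, and an arbitrary fixed sequence of rows $x_1,\dots,x_T$, revealed one at a time. Put
$$A_t=A_0+\sum_{s\le t}x_sx_s^\top,\qquad \lambda_t=\lambda_{\max}(A_t).$$
After seeing $x_t$, the algorithm must hold a unit vector $v_t$ with
$$v_t^\top A_tv_t\ge(1-\epsilon)\lambda_t. \tag{1}$$
We assume $\lambda_0>0$; otherwise the first nonzero row can be absorbed into $A_0$.

Our main measure of cost is the number of *products* $v\mapsto A_0v$. The new rows are explicit, so this is the same as counting products with $A_t$, each of which is one pass over the data. We also count arithmetic operations. Write
$$n=\min\{T,d\},\qquad N=d+T+\operatorname{nnz}(A_0)+\sum_t\operatorname{nnz}(x_t),\qquad \Lambda=\lambda_T/\lambda_0 .$$
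The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(dT\Lambda/\delta)$, where $\delta$ is the failure probability.

Running the power method after every row takes $\tilde O(T)$ products. Row sampling shortens the stream to $\tilde O(d)$ rows, which gives $\tilde O(n)$ products and time $\tilde O(\min\{Nn,\,N+d^3\})$. For *deletions*, Adil and Saranurak (2024) obtain total time $\tilde O(N)$ from $\tilde O(1)$ runs of the power method. Their work leaves insertions open. The difficulty is detection. Under deletions, a vector stops being good only when its own Rayleigh quotient falls. Under insertions it can be overtaken by a direction that the algorithm has never examined.

We approach detection as a tracking problem, similar to that of Korda, Prashanth and Munos (2013). They avoid re-solving a least squares problem on growing data by tracking its solution with a cheap random scheme. They read the drift of the solution off the normal equations, and split the error into initial, sampling and drift terms. Here, after rescaling so that $A_t\prec I$, the relevant problems are
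$$R_tz=\arg\min_w\Big\{\tfrac12w^\top(I-A_t)w-z^\top w\Big\},\qquad R_t=(I-A_t)^{-1}.$$
Subtracting the normal equations at times $s'\le s$ gives the drift:
$$R_s-R_{s'}=R_{s'}(A_s-A_{s'})R_s=R_s(A_s-A_{s'})R_{s'}. \tag{2}$$
If the columns of $X$ are the rows received after time $s$, they push the top eigenvalue above $1$ exactly when $\|X^\top R_sX\|>1$.

First, we turn (2) into an estimator of $R_s$ that needs no new products at time $s$ (Theorem 1). This yields an algorithm with $\tilde O(n^{1-\gamma})$ products and time $\tilde O(Nn^{1-\gamma})$, where $\gamma\asymp1/\log(1/\epsilon)$ (Theorem 2).

Second, we prove a nearly matching lower bound (Theorem 3). Let $\gamma^*(\epsilon)$ be the supremum of those $\gamma$ for which $O_\epsilon(T^{1-\gamma})$ products suffice, with probability $2/3$, on instances with $d\le2T$ and $\Lambda\le2$. As $\epsilon\to0$, the two theorems give
$$\frac{1/2-o(1)}{\log_2(1/\epsilon)}\ \le\ \gamma^*(\epsilon)\ \le\ \frac{(8+o(1))\log_2\log_2(1/\epsilon)}{\log_2(1/\epsilon)}. \tag{3}$$
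In particular, no algorithm uses $f(\epsilon)\,T^{0.99}$ products, whatever the function $f$. In this model the deletion result has no analogue for insertions.

**Related work.** Cardot and Degras (2015) survey practical incremental PCA. Oja's algorithm is well understood on i.i.d. data (Jain et al., 2016). On adversarial streams, Price and Xun (2024) analyse it when the ratio of the top two eigenvalues is polylogarithmically large. Frequent Directions (Liberty, 2013) has error proportional to the trace. Online eigenvector learning (Allen-Zhu and Li, 2017) controls regret, and Woodruff and Zhou (2026) control how much the output changes. Jiang, Peng and Weinstein (2023) study dynamic regression, building on online row sampling (Cohen, Musco and Pachocki, 2016). Lower bounds on products for a fixed matrix are due to Simchowitz, El Alaoui and Recht (2018) and Braverman et al. (2020). Li and Woodruff (2016) treat non-adaptive sketches of the operator norm.

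These results do not resolve (1), for two reasons:

**(i)** the fast PCA methods need a distribution, an eigengap or a weaker error measure; and

**(ii)** for fixed $\epsilon$, any single matrix can be handled with $O(\log d)$ adaptive products, so a polynomial lower bound must exploit the order of arrival.

Several of our ingredients are borrowed. The reduction from PCA to linear systems is shift-and-invert (Garber et al., 2016). Estimating quadratic forms from random right-hand sides follows Spielman and Srivastava (2011), and the randomised Neumann series goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Our update is a stationary functional of the kind used by Lippmann and Schwinger (1950), and it converges like the Newton–Schulz iteration. Nested time windows are standard in upper bounds (Bentley and Saxe, 1980) and lower bounds (Fredman and Saks, 1989). The hard instance uses a cyclic form of the Feynman–Kitaev clock (Kitaev, Shen and Vyalyi, 2002). Its analysis combines simulation in the style of Maurer, Renner and Holenstein (2004), a contracting coupling in the spirit of Oliveira (2009), and a map between orthogonal groups studied by Neretin (2002).

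## 2 Stale Sketches for Drifting Least Squares

Fix a time $s$. We estimate $R=R_s$ using only products computed at earlier times $s_1,\dots,s_h\le s$. Write $S_j=R_{s_j}$ and $\Delta_j=A_s-A_{s_j}$. The matrix $\Delta_j$ is known explicitly.

A *level-$j$ sketch* is the random matrix
$$\hat S_j=\frac1{k_j}\sum_{i=1}^{k_j}\frac{A_{s_j}^{L_i}\,g_i}{\eta(1-\eta)^{L_i}}\;g_i^\top ,$$
stored as $k_j$ pairs of vectors. Here $g_i\sim N(0,I)$ and $P(L_i=l)=\eta(1-\eta)^l$ for $l\ge0$, all independently. Set $B_0=0$ and
$$B_j=(I+B'\Delta_j)\,\hat S_j\,(I+\Delta_jB'')-B'\Delta_jB'', \tag{4}$$
where $B'$ and $B''$ are copies of $B_{j-1}$, independent of each other and of $\hat S_j$. One copy of $B_h$ therefore uses $2^{h-j}$ sketches of level $j$.

**Results.** We work under three assumptions.

**(A1)** $A_s\preceq(1-\eta)I$, with $0<\eta\le1/8$.

**(A2)** $s-s_j\le\ell_j$, where $\ell_j=b^{h+4-j}$ for an integer $b\ge32\eta^{-2}$.

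**(A3)** $k_j=\lceil24\eta^{-6}\ell_{j+1}\rceil$.

The first keeps the least squares problems strongly convex. The other two say that a sketch may be reused for about $b$ times as many steps as it has vectors. This is the source of the saving.

**Theorem 1.** *Under (A1)–(A3), for all unit vectors $u,v$,*
$$\|\mathbb EB_h-R\|\le\eta^{-1}(1-\eta)^{2^h-1}\qquad\text{and}\qquad \operatorname{Var}(u^\top B_hv)\le b^{-3}.$$

**Proof Sketch.** Let $F_j=R-\mathbb EB_j$ and $C_j=\Delta_j-\Delta_jS_j\Delta_j$, and let $Z',Z''$ be the centred versions of $B',B''$. The drift identity (2) gives
$$
\begin{aligned}
B_j-R={}&-\underbrace{F_{j-1}C_jF_{j-1}}_{\text{initial error}}+\underbrace{(I+B'\Delta_j)(\hat S_j-S_j)(I+\Delta_jB'')}_{\text{sampling error}}\\
&+\underbrace{F_{j-1}C_jZ''+Z'C_jF_{j-1}-Z'C_jZ''}_{\text{drift error}} .
\end{aligned}\tag{5}
$$
The initial error is squared at each level. The sampling error has variance of order $1/k_j$. The drift error is the noise made in correcting for the rows that the sketch has missed. Its last term multiplies two noisy matrices, which would usually cost a factor $d$ in variance. Here it costs only $\operatorname{rank}C_j\le\ell_j$. Appendix A gives the details.

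**Rates.** A bias of $\eta/2$ needs only $h\approx\log_2(1/\eta)$ levels, and each level lengthens the windows by a factor $b$. So $b$ can be as large as $n^{\Theta(1/\log(1/\eta))}$.

**Dependence on $d$.** Neither the bounds nor the sketch sizes involve $d$.

## 3 Incremental PCA with Stale Sketches

**Background for the power method.** For a positive semidefinite $A$, the power method from a random start uses $O(\eta^{-1}\log(d/(\eta\delta)))$ products. With probability $1-\delta$ it returns a unit $v$ with $v^\top Av\ge(1-\eta)\lambda_{\max}(A)$ (Kuczyński and Woźniakowski, 1992). Algorithm 1 calls it once every $b$ steps, and uses Theorem 1 to guard the steps in between. Its parameters are
$$\eta=\epsilon/8,\qquad h=\big\lceil\log_2\big(1+\eta^{-1}\ln(2/\eta^2)\big)\big\rceil,\qquad \gamma=\frac1{2h+7},\qquad b=\lfloor n^{\gamma}\rfloor .$$

> **Algorithm 1** (one epoch)
>
> *Initialisation.* The epoch begins at a time $t_0$ with a vector $v$ returned by the power method. Rescale the data so that $v^\top A_{t_0}v=1-4\eta$. Draw the sketches for $O(\log(T/\delta))$ independent copies of $B_h$. The output is $v$ throughout the epoch.
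>
> For $t=t_0+1,t_0+2,\dots$:
>
> 1. *Test.* If $b\nmid t-t_0$, let $s<t$ be the last time with $b\mid s-t_0$, and let $X=[x_{s+1},\dots,x_t]$. Form the copies of $B_h$ for time $s$. Raise an alarm if $\|X^\top B_hX\|>1-\eta$ for most of them.
> 2. *Check.* If $b\mid t-t_0$ or there is an alarm, run the power method on $A_t$. If its Rayleigh quotient exceeds $1-3\eta$, begin a new epoch with its vector.
> 3. *Refresh.* For each $j$ with $\ell_j\mid t-t_0$, redraw the level-$j$ sketches with $s_j=t$.

**Results.** When $T>d$ we first thin the stream, as described at the end of the proof.

**Theorem 2.** *Let $\epsilon,\delta\in(0,1/2]$. There is an algorithm that, with probability at least $1-\delta$, satisfies (1) for all $t\le T$ and uses $\tilde O(n^{1-\gamma})$ products and*
$$\tilde O\big(\min\{Nn^{1-\gamma},\ N+d^{3-\gamma}\}\big)$$
*arithmetic operations.*

*Proof.* If $b<32\eta^{-2}$ then $n^\gamma=O(\eta^{-2})$, and recomputing after every row of the thinned stream meets the bounds. So assume $b\ge32\eta^{-2}$. We first show that Algorithm 1 has accuracy $4\eta=\epsilon/2$ and the stated cost on any stream of $\tilde O(n)$ rows. By a union bound, we may assume that every call of the power method succeeds.

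*Correctness.* Work in the scale of the current epoch. At $t_0$, and after any check that does not end the epoch,
$$\lambda_t\le\frac{1-3\eta}{1-\eta}\le1-2\eta .$$
Hence (A1)–(A3) hold in every test. Condition on the history up to the choice of $v$. The data and the schedule of the epoch are then fixed, and its sketches are fresh.

By Theorem 1, the bias of $B_h$ is at most $\eta/2$ and
$$\mathbb E\|X^\top(B_h-\mathbb EB_h)X\|_F^2\le b^2\cdot b^{-3}\|X\|^4 .$$
Let $\theta=\|X^\top R_sX\|$, which is at least $\|X\|^2$. By Markov's inequality, each copy satisfies
$$\big|\,\|X^\top B_hX\|-\theta\,\big|\le\eta\theta$$
with probability at least $1-4/(\eta^2b)\ge7/8$. By Hoeffding's inequality and a union bound, we may assume that most copies do so in every test.

If there is no alarm, then $\theta\le1$, and so $\lambda_t\le1$. If there is an alarm, then $\theta>1-2\eta$. This forces $\lambda_t>1-2\eta$, since otherwise
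$$XX^\top\preceq I-A_s-2\eta I\preceq(1-2\eta)(I-A_s).$$
The check then finds a Rayleigh quotient above $(1-\eta)(1-2\eta)>1-3\eta$, and the epoch ends. So $\lambda_t\le1$ throughout an epoch, and $v^\top A_tv\ge1-4\eta\ge(1-4\eta)\lambda_t$.

*Products.* Each new epoch raises the unscaled Rayleigh quotient by a factor of at least $1+\eta$. There are therefore $\tilde O(1)$ epochs and alarms, and the checks use $\tilde O(n/b)$ products. With the required probability every $L_i$ is $\tilde O(1)$. Also $2^h=\tilde O(1)$. So level $j$ uses $\tilde O((n/\ell_j+1)k_j)=\tilde O(n/b)$ products.

*Time.* A product with $A_t$ takes time $O(N)$. For a test at time $t$, let $\mathcal I$ be the union of the supports of the last $\ell_1$ rows, and let $N_t$ be their number of nonzero entries. Both $X$ and every $\Delta_j$ are supported on $\mathcal I$, so (4) can be evaluated on these coordinates alone. Moreover
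$$B_jw=z+B'\Delta_j(z-B''w),\qquad z=\hat S_j(w+\Delta_jB''w),$$
which uses $B'$ and $B''$ once each. A test thus costs $\tilde O(bk_1N_t+b^3)$, where the last term pays for a Cholesky factorisation that compares the norm with the threshold. Since $\sum_tN_t\le\ell_1N$, all tests together cost $\tilde O(\ell_1^2N)$. Finally $\ell_1^2=b^{2h+6}\le n/b$.

*Thinning.* Let $\rho\in[\lambda_0/2,\lambda_0]$ come from the power method, and put $\tau_t=\rho+\sum_{s\le t}\|x_s\|^2\le(d+1)\lambda_t$. Keep $x_t/\sqrt{\pi_t}$ independently with probability
$$\pi_t=\min\{1,\,K(d+1)\|x_t\|^2/\tau_t\}.$$
The error in $A_t$ is a sum of independent centred matrices of norm at most $\lambda_t/K$, with total variance at most $\lambda_t^2/K$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $\epsilon\lambda_t/4$ with probability at most $2d\,e^{-\epsilon^2K/40}$. For a suitable $K=\tilde O(1)$, accuracy $\epsilon/2$ on the thinned stream therefore implies (1).

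The expected number of rows kept is at most $K(d+1)\ln(2(d+1)\Lambda)$, and a Chernoff bound shows that $\tilde O(d)$ rows are kept. The instance given to Algorithm 1 has size $\min\{N,\tilde O(d^2)\}$, which gives both time bounds. ∎

## 4 A Lower Bound for Incremental PCA

In this section the algorithm may choose its products with $A_0$ adaptively, and it receives exact answers. All other computation and storage are free.

**Results.**

**Theorem 3.** *Fix an integer $h\ge1$. Let $r=6(h+1)(h+2)+2$ and $\epsilon\le r^{-2h}/10$. Suppose that, on every instance with at most $T$ rows, $d\le2T$ and $\Lambda\le2$, a randomised algorithm satisfies (1) at each fixed time with probability at least $2/3$. Then its worst-case number of products is at least*
$$T^{\,1-\frac2{h+2}-o(1)}\qquad(T\to\infty).$$

The largest admissible $h$ is $(1+o(1))\log_2(1/\epsilon)/(4\log_2\log_2(1/\epsilon))$. Together with Theorem 2, this proves (3).

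**Proof Sketch.** The matrix $A_0$ hides $r^h$ random rotations. The inserted rows join these rotations into cycles, one subspace at a time. The rotations around a completed cycle multiply to $\pm I$, and the top eigenvalue jumps only when the sign is $+$.

Time is split into $b$ windows. Each window exposes a fresh block of every rotation and chains these blocks in groups of $r$. The products of the groups are the hidden rotations of a smaller instance, which is played inside the window.

A typical window receives only a $1/b$ fraction of the queries. The obstacle is that all *earlier* queries also carry information about it: they reveal each block on a random subspace. We show that this information can be simulated without knowing the product of the blocks. Start from arbitrary factors, and pass the discrepancy between their product and the true one along the chain. Each factor absorbs all of the discrepancy except a part that meets its own revealed subspace, so the discrepancy decays geometrically. The corrected factors can be applied using polylogarithmically many queries to the product. Each level of nesting therefore multiplies the lower bound by $b^{1-o(1)}$. Appendix B contains the proof.

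**Discussion.** Theorem 3 covers every method that touches $A_0$ only through products, including warm-started power and Lanczos iterations, shift-and-invert, and precomputed sketches. It does not cover algorithms that inspect the entries of $A_0$, so it is not a lower bound on unrestricted running time.

## 5 Conclusions

We determined the number of matrix–vector products needed for incremental PCA, up to a factor $\log\log(1/\epsilon)$ in the saving in the exponent. Tracking drifting least squares solutions beats recomputation polynomially at every fixed accuracy. No product-based method does so uniformly in the accuracy, which separates insertions from deletions. Two questions remain: whether the $\log\log$ factor can be removed, and what running time is possible with access to the entries.

## Appendix

## A Proof of Theorem 1

The proof has three steps. Step 1 derives (5), Step 2 bounds the initial error, and Step 3 bounds the sampling and drift errors. Write $M=I-A_s=R^{-1}$, so that $\eta I\preceq M\preceq I$.

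### Step 1: Decomposition

We drop the index $j$. By (2), $S(I+\Delta R)=R=(I+R\Delta)S$. With $E'=B'-R$ and $E''=B''-R$, this gives
$$(I+B'\Delta)S(I+\Delta B'')=R+R\Delta R+E'\Delta R+R\Delta E''+E'\Delta S\Delta E''.$$
Subtracting $B'\Delta B''$ leaves $R-E'CE''$. Substituting $E'=Z'-F_{j-1}$ and $E''=Z''-F_{j-1}$ proves (5).

Since $\Delta=S^{-1}-M$, we also have $C=M-MSM$. From $I\preceq S\preceq M^{-1}$ it follows that
$$0\preceq C\preceq M-M^2\preceq(1-\eta)M. \tag{6}$$
Both $C_j$ and $\Delta_j$ have norm at most $1$ and rank at most $\ell_j$. Their squared Frobenius norms are therefore at most $\ell_j$.

### Step 2: Bound on the bias

The Neumann series gives $\mathbb E\hat S_j=S_j$. Taking expectations in (5), we get $F_j=F_{j-1}C_jF_{j-1}$ with $F_0=R$. So each $F_j$ is positive semidefinite. By (6), the numbers $e_j=\|M^{1/2}F_jM^{1/2}\|$ satisfy $e_0=1$ and $e_j\le(1-\eta)e_{j-1}^2$. Hence
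$$0\preceq F_j\preceq(1-\eta)^{2^j-1}R .$$
This proves the first claim. It also shows that $\|F_j\|$ and $\|\mathbb EB_j\|$ are at most $1/\eta$.

### Step 3: Bound on the variance

For a random matrix $Z$, let $\nu(Z)$ be the supremum of $\mathbb E(u^\top Zv)^2$ over unit vectors $u,v$. Let $H$ be a fixed matrix. Summing over the rows of $H$ gives the first inequality below. For independent $Z',Z''$, conditioning on $Z''$ then gives the second:
$$\mathbb E\|HZv\|^2\le\|H\|_F^2\,\nu(Z),\qquad \nu(Z'HZ'')\le\|H\|_F^2\,\nu(Z')\,\nu(Z''). \tag{7}$$
For a standard Gaussian $g$ we have $\mathbb E(u^\top Hg)^2(g^\top v)^2\le3\|H\|^2$. By (A1), $\|A_{s_j}^l\|/(\eta(1-\eta)^l)\le1/\eta$. Therefore $\nu(\hat S_j-S_j)\le3/(\eta^2k_j)$.

We prove by induction that $\nu_j:=\nu(B_j-\mathbb EB_j)\le1/\ell_{j+1}$. This holds for $j=0$. For $j\ge1$, (7) and the inductive hypothesis give
$$\mathbb E\|(I+\Delta_jB'')v\|^2\le(1+1/\eta)^2+\ell_j\nu_{j-1}\le2/\eta^2 .$$
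The same bound holds for $(I+B'\Delta_j)^\top u$. Conditioning on $B'$ and $B''$, the sampling error thus has $\nu\le12/(\eta^6k_j)$.

The four random terms of (5) are pairwise uncorrelated, because $\hat S_j-S_j$, $Z'$ and $Z''$ are independent and centred. Using (7) for the last of them,
$$\nu_j\le\frac{12}{\eta^6k_j}+\frac{2\nu_{j-1}}{\eta^2}+\ell_j\nu_{j-1}^2\le\frac1{2\ell_{j+1}}+\frac3{\eta^2\ell_j}\le\frac1{\ell_{j+1}} .$$
Since $\ell_{h+1}=b^3$, the proof is complete. ∎

## B Proof of Theorem 3

Throughout, $h$ and $r$ are fixed and the integer $b$ tends to infinity. For $0\le j\le h$ put
$$p_j=b^{j+2},\quad m_j=r^j,\quad p=p_h,\quad m=m_h,\quad \sigma_j=p^{-3(h-j+1)}.$$
"Haar" means uniformly distributed on the full orthogonal group. The proof has four steps:

- **Step 1** defines a detection game.
- **Step 2** factorises a hidden rotation into factors with prescribed restrictions.
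- **Step 3** uses this factorisation to show that the game is hard.
- **Step 4** reduces the game to incremental PCA.

### Step 1: The game

We define the *level-$j$ stream* of orthogonal $p_j\times p_j$ matrices $O_1,\dots,O_{m_j}$. It has $b^j$ leaves, each carrying a sign.

The level-$0$ stream is a single leaf. It publishes $\pm O_1^\top$, according to its sign.

For $j\ge1$, draw independent Haar matrices $Q_i=[Q_i^1,\dots,Q_i^b]$ of size $p_j$, each split into $b$ equal blocks of columns. Draw also independent Haar matrices $\Theta_i^\beta$ of size $p_{j-1}$, for $i\le m_j$ and $\beta\le b$. Put $P_i^\beta=O_iQ_i^\beta(\Theta_i^\beta)^\top$, so that
$$O_i=\sum_{\beta=1}^bP_i^\beta\,\Theta_i^\beta\,(Q_i^\beta)^\top. \tag{8}$$
The stream consists of windows $\beta=1,\dots,b$. Window $\beta$ publishes $P_i^\beta$ and $Q_i^\beta$ for all $i$. It then runs, with fresh randomness, the level-$(j-1)$ stream of the matrices
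$$Y_a^\beta=\Theta_{ar}^\beta\cdots\Theta_{(a-1)r+1}^\beta,\qquad a=1,\dots,m_{j-1}.$$

In the game $\mathcal G_j$, the $O_i$ are hidden independent Haar matrices. A player watches their level-$j$ stream. At any time it may *query* $O_iv$ or $O_i^\top v$, for one index $i$ and one vector with $\|v\|\le1$. Every number it receives, whether published at any depth or returned by a query, carries independent $N(0,\sigma_j^2)$ noise. After each leaf it may make further queries, and it then decides whether to raise an alarm.

Let $\mathbb P_0$ be the law in which all signs are negative. Let $\mathbb P_\tau$ be the law in which only leaf $\tau$ is positive. The player's *advantage* is
$$b^{-j}\sum_\tau\big[\mathbb P_\tau(\text{alarm at }\tau)-\mathbb P_0(\text{alarm at }\tau)\big].$$
Let $\alpha_j(q)$ be the supremum of the advantage over randomised players that never make more than $q$ queries. Since $-O_1$ is Haar, $\alpha_0(q)=0$ for $q<1$.

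### Step 2: Factorising a hidden rotation

Call a routine *$\xi$-accurate for $D$* if, given $v$, it can return $Dv$ or $D^\top v$ with error at most $\xi\|v\|$.

**Proposition 1.** *Let $b\ge256$. Let $Y,\Gamma_1,\dots,\Gamma_r$ be Haar matrices of size $bk$, and let $\mathcal E_1,\dots,\mathcal E_r$ be uniform $k$-dimensional subspaces, all independent. There are orthogonal matrices $\Theta_1,\dots,\Theta_r$, determined by these variables, such that:*

*(a) the $\Theta_i$ are independent Haar matrices, independent of $(\mathcal E_i)_i$, and $\Theta_i=\Gamma_i$ on $\mathcal E_i$.*

*Moreover, with probability at least $1-2re^{-k/2}$:*

*(b) $\|Y-\Theta_r\cdots\Theta_1\|\le2(40/\sqrt b)^{r-1}$;*

*(c) given $(\Gamma_i,\mathcal E_i)_i$ and a $\xi$-accurate routine for $Y$, there is a $c^r\xi$-accurate routine for each $\Theta_i$ that makes at most $(c\log(1/\xi))^r$ calls. Here $c$ is an absolute constant, and $\xi\le c^{-r-1}$.*

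*Proof.* Write an orthogonal matrix $D$ in blocks with respect to $\mathcal E\oplus\mathcal E^\perp$. Call $(D,\mathcal E)$ *regular* if all singular values of $I+D_{11}$ are at least $1/2$. For a regular pair put
$$\Phi(D,\mathcal E)=I_{\mathcal E}\oplus\big(D_{22}-D_{21}(I+D_{11})^{-1}D_{12}\big),$$
and otherwise put $\Phi=I$.

The matrix $\Phi$ is orthogonal. Indeed, for a regular pair, $y\in\mathcal E^\perp$ and $x=-(I+D_{11})^{-1}D_{12}y$, we have $D(x,y)=(-x,\Phi y)$. Hence $\|\Phi y\|=\|y\|$.

For a regular pair, $D-\Phi$ vanishes on $\{(0,y):D_{12}y=0\}$. Orthogonality of $D$ gives $\|D_{12}\|=\|D_{21}\|$. Bounding the four blocks of $D-\Phi$ separately, we obtain
$$\operatorname{rank}(D-\Phi)\le2k,\qquad \|D-\Phi\|\le5\,\big\|(D-I)|_{\mathcal E}\big\|. \tag{9}$$

Let $D_0=(\Gamma_r\cdots\Gamma_1)^\top Y$. This matrix is Haar and independent of $(\Gamma_i,\mathcal E_i)_i$. Define
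$$\Theta_i=\Gamma_i\,\Phi(D_{i-1},\mathcal E_i),\qquad D_i=\Gamma_iD_{i-1}\Theta_i^\top .$$

*(a)* Given $D_0$, all the subspaces and $\Gamma_1,\dots,\Gamma_{i-1}$, the matrix $\Phi(D_{i-1},\mathcal E_i)$ is fixed and orthogonal. So $\Theta_i$ is conditionally Haar. It agrees with $\Gamma_i$ on $\mathcal E_i$ by construction.

*(b)* Let $H$ be fixed with rank at most $2k$, and let $\mathcal E$ be uniform. We claim that, with probability at least $1-2e^{-k/2}$,
$$\|H|_{\mathcal E}\|\le8\|H\|/\sqrt b . \tag{10}$$
For an $a\times k$ standard Gaussian matrix with $a\ge k$, each of the events $s_{\min}<\sqrt a-\sqrt k-u$ and $s_{\max}>\sqrt a+\sqrt k+u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). Realise $\mathcal E$ as the range of a $bk\times k$ Gaussian matrix, and take $u=\sqrt k$. Its least singular value is then at least $\sqrt{bk}/2$. Its projection on the row space of $H$ has norm at most $4\sqrt k$. This proves (10).

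Given $\mathcal E_1$, the subspace $D_0\mathcal E_1$ is uniform. Apply (10) to it, with $H$ the projection on $\mathcal E_1$. This gives $\|(D_0)_{11}\|\le1/2$, so the first pair is regular. Note that
$$D_i-I=\Gamma_i\big(D_{i-1}-\Phi(D_{i-1},\mathcal E_i)\big)\Theta_i^\top .$$
By (9), $D_1-I$ has rank at most $2k$. Every $D_i-I$ has norm at most $2$.

For $i\ge2$, the subspace $\mathcal E_i$ is independent of $D_{i-1}$. Inductively, (10) gives
$$\big\|(D_{i-1}-I)|_{\mathcal E_i}\big\|\le8\|D_{i-1}-I\|/\sqrt b\le1 .$$
So this pair is regular too. By (9), $D_i-I$ has rank at most $2k$ and norm at most $40\|D_{i-1}-I\|/\sqrt b$. Since $D_r\Theta_r\cdots\Theta_1=\Gamma_r\cdots\Gamma_1D_0=Y$, part (b) follows.

*(c)* Suppose that we have a $\xi'$-accurate routine for $D=D_{i-1}$, where $\xi'\ge\xi$ is below a small absolute constant. The singular values of $H=I+D_{11}$ lie in $[1/2,2]$. The iteration
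$$x\leftarrow x+\tfrac14H^\top(y-Hx),$$
started at $0$, therefore contracts the distance to $H^{-1}y$ by a factor $15/16$. Inexact products add $O(\xi')(\|x\|+\|y\|)$ at each step. After $O(\log(1/\xi))$ steps the error is $O(\xi')\|y\|$. The same argument applies to $H^\top$.

This gives $O(\xi')$-accurate routines for $\Phi(D_{i-1},\mathcal E_i)$, $\Theta_i$ and $D_i$, each making $O(\log(1/\xi))$ calls. A routine for $Y$ gives one for $D_0$, and induction on $i$ finishes the proof. ∎

### Step 3: Hardness of the game

Put $\kappa=(\log b)^{r+1}$ and $q_j=\frac12\big(b/(\kappa\log b)\big)^j$.

**Proposition 2.** *For $1\le j\le h$, we have $\alpha_j(q_j)\le\alpha_{j-1}(q_{j-1})+o(1)$. Consequently $\alpha_h(q_h)=o(1)$.*

*Proof.* Fix a player for $\mathcal G_j$ with at most $q_j$ queries, and fix a window $\beta$. Write $\Theta_i=\Theta_i^\beta$ and $k=b^j$. Then $p_{j-1}=bk$ and $q_j\le k$. Up to the start of this window, the game has the same law under $\mathbb P_0$ and under $\mathbb P_\tau$ for every $\tau$ in the window.

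*What the earlier queries reveal.* Let $\mathcal Z$ consist of all the level-$j$ matrices $P$ and $Q$, the matrices $\Theta_i^{\beta'}$ with $\beta'\ne\beta$, the randomness of the earlier nested streams, and the noise and coins used before window $\beta$. The matrices $[P_i^1,\dots,P_i^b]$, $Q_i$ and $\Theta_i^{\beta'}$, over all $i$ and $\beta'$, are independent and Haar. So $(\Theta_i)_i$ is independent of $\mathcal Z$.

Given $\mathcal Z$, equation (8) shows that each earlier query is answered by one exact product with some $\Theta_i$ or $\Theta_i^\top$. Let $\mathcal S_i$ be spanned by the earlier query vectors for $O_i$ and the exact answers to the earlier queries for $O_i^\top$. Those products determine $\Theta_i$ on $(Q_i^\beta)^\top\mathcal S_i$. Enlarge this subspace by independent uniform directions to a $k$-dimensional subspace $\mathcal E_i$, and reveal $\Theta_i$ on all of it.

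Let $\mathcal H$ consist of $\mathcal Z$ and all these products. Let $\mathcal K=(\mathcal E_i,\Theta_i|_{\mathcal E_i})_i$, which is a function of $\mathcal H$. We need two facts.

1. *Given $\mathcal K$, the matrices $(\Theta_i)_i$ are independent of $\mathcal H$.* Consider a matrix that is uniform among the orthogonal matrices with a given restriction. After conditioning on one more product with it or its transpose, it is uniform among those with the enlarged restriction. By induction over the queries, given $\mathcal H$ the $\Theta_i$ are independent and uniform subject to $\mathcal K$.

2. *The $\mathcal E_i$ are independent and uniform, and are independent of $(\Theta_i)_i$.* Condition instead on the $O_i$ and on all randomness used before window $\beta$. This fixes the $\mathcal S_i$. The $\Theta_i$ are still independent Haar matrices. Independently of them and of each other, the $Q_i^\beta$ are uniform frames orthogonal to the earlier blocks of $Q_i$. Each has a law invariant under orthogonal multiplication on the right. So each $\mathcal E_i$ has a rotation-invariant law, and is uniform.

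*Limiting the queries in the window.* Let $q^{(\beta)}$ be the number of queries made in window $\beta$, and put $\bar q=q_j(\log b)/b$. Modify the player as follows: when it is about to exceed $\bar q$ queries in this window, it stops querying and raises every remaining alarm. This cannot lower the probability of an alarm. Under $\mathbb P_0$ it raises that probability by at most $\mathbb P_0(q^{(\beta)}>\bar q)$. By Markov's inequality,
$$\frac1b\sum_\beta\mathbb P_0\big(q^{(\beta)}>\bar q\big)\le\frac{q_j}{b\bar q}=\frac1{\log b}. \tag{11}$$

*A player for the smaller game.* Let $Y_1,\dots,Y_{m_{j-1}}$ be the hidden matrices of $\mathcal G_{j-1}$. The new player draws independent Haar matrices $\Gamma_i$ and uniform subspaces $\mathcal E_i$, for $i\le m_j$. Applying Proposition 1 to each $Y_a$ and its group of $r$ indices defines matrices $\Theta_i$, which the new player does not know.

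It does know $\mathcal K$, because $\Theta_i=\Gamma_i$ on $\mathcal E_i$. It samples $\mathcal H$ from its conditional law given $\mathcal K$. By the two facts and Proposition 1(a), the pair $(\mathcal H,(\Theta_i)_i)$ has exactly the law that it has in $\mathcal G_j$.

The new player then runs the modified player through window $\beta$ and copies its alarms. It supplies three things:

- the matrices $P_i^\beta$ and $Q_i^\beta$ from $\mathcal H$, with noise;
- its own stream, with extra noise of variance $\sigma_j^2-\sigma_{j-1}^2$;
- answers to queries, computed from (8) and Proposition 1(c) with $\xi=p\sigma_{j-1}$, plus fresh $N(0,\sigma_j^2I)$ noise.

For large $b$, this takes at most $\kappa\bar q=q_{j-1}$ queries.

*Accuracy of the simulation.* With probability $1-o(1)$, parts (b) and (c) of Proposition 1 hold for all groups, and every noise vector in an answer of $\mathcal G_{j-1}$ has norm at most $p\sigma_{j-1}$. Querying normalised vectors then gives a $\xi$-accurate routine for each $Y_a$.

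Compare the simulation with the true window generated from the same $\mathcal H$, the same $\Theta_i$ and the same nested randomness. There are two differences.

First, the simulated nested stream uses $Y_a$, while the true one uses the product of the corresponding $\Theta_i$. By (b) and the choice of $r$, these differ by at most $\sigma_0$ for large $b$. Only the outermost matrices $P$ of the nested stream are affected, or the single published matrix when $j=1$. The whole stream changes by at most $\sqrt{mp}\,\sigma_0$ in Euclidean norm.

Second, before noise is added, each of at most $p$ answers has error at most $c^rp\sigma_{j-1}=c^r\sigma_j/p^2$.

Two Gaussians with covariance $\sigma_j^2I$ and means at distance $\rho$ can be coupled to agree with probability at least $1-\rho/\sigma_j$. Couple the two streams in this way, and then the answers in order. The modified player's two views differ with probability at most
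$$o(1)+\sqrt{mp}\,/p^3+c^r/p=o(1).$$
This bound is uniform over the player, the window and the signs.

So the original player's advantage, averaged over the leaves of window $\beta$, is at most
$$\alpha_{j-1}(q_{j-1})+\mathbb P_0\big(q^{(\beta)}>\bar q\big)+o(1).$$
Averaging over $\beta$ and using (11) proves the inequality. The last claim follows because $q_0<1$. ∎

### Step 4: Reduction to incremental PCA

*Links.* A *link* is a pair $(P,Q)$ of matrices of the same shape, each with orthonormal columns. A level-$j$ stream creates links at positions $1,\dots,m_j$, read cyclically, by the following rules.

- At level $0$, publishing $W$ creates the link $(I,W)$.
- At level $j\ge1$, the start of window $\beta$ creates $(P_i^\beta,Q_{i+1}^\beta)$ at each position $i$ with $r\nmid i$.
- A link $(P,Q)$ at position $a$ of the stream nested in window $\beta$ becomes $(P_{ar}^\beta P,\ Q_{ar+1}^\beta Q)$ at position $ar$.

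Take $j=h$. Let $W_i$ be the sum of $QP^\top$ over the links created so far at position $i$. By induction, the columns of the matrices $P$ at one position are jointly orthonormal, and so are those of the matrices $Q$. Both families are bases when the stream ends. Thus $W_i$ is always a partial isometry, and it is orthogonal at the end.

Put $\Omega=W_mO_m\cdots W_1O_1$. Once window $\beta$ has begun, (8) gives $\Omega Q_1^\beta=Q_1^\beta\Omega^\beta$, where $\Omega^\beta$ is the corresponding product for the nested stream. At level $0$ the product is $\pm I$. By induction:

- under $\mathbb P_0$, we have $\Omega=-I$ at the end;
- under $\mathbb P_\tau$, the matrix $\Omega$ fixes a unit vector just after leaf $\tau$.

*The noiseless instance.* Write vectors of $\mathbb R^{2mp}$ as $(u_1,y_1,\dots,u_m,y_m)$, with blocks in $\mathbb R^p$. Let $J$ be the symmetric map that sends each $(u_i,y_i)$ to $(O_i^\top y_i,O_iu_i)$, and let $A_0=2I+J$. When a link $(P,Q)$ is created at position $i$, insert the columns of $\binom PQ$ as rows, placed in the coordinates $(y_i,u_{i+1})$. In total there are $mp$ rows. On these coordinates they sum to
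$$\begin{pmatrix}W_i^\top W_i&W_i^\top\\ W_i&W_iW_i^\top\end{pmatrix}.$$
Hence $\lambda_0=3$ and $\lambda_t\le5$ for all $t$.

Under $\mathbb P_0$, change basis in each block successively around the cycle. The final matrix becomes $3I$ plus a direct sum of adjacency matrices of a $2m$-cycle with one negative edge. That adjacency matrix has eigenvalues $2\cos((2l+1)\pi/(2m))$. By monotonicity, at all times
$$\lambda_t\le3+2\cos\frac{\pi}{2m}\le5-\frac1{m^2}. \tag{12}$$

Under $\mathbb P_\tau$, just after leaf $\tau$, let $u_1$ be a unit vector fixed by $\Omega$. Put $y_i=O_iu_i$ and $u_{i+1}=W_iy_i$. No norm is lost around the cycle, so $W_i^\top u_{i+1}=y_i$. The resulting vector is an eigenvector of $A_t$ with eigenvalue $5$.

*Adding noise.* The actual instance has $A_0=2I+J+\sigma_hG$. Here $G$ is an independent symmetric Gaussian matrix, with variance $1$ off the diagonal and $2$ on it. The rows are computed as above from the noisy published matrices.

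With probability $1-o(1)$, every noise entry is at most $\sigma_h\sqrt p=p^{-5/2}$ in absolute value. Each half of a link is a product of at most $h+1$ published matrices, so each row moves by $O(p^{-3/2})$. Every $A_t$ then moves by $o(1)$ in norm. In particular $A_0\succeq0$ and $\Lambda\le2$.

A player of $\mathcal G_h$ can simulate exact products with this $A_0$. We may take the query vectors $w_1,w_2,\dots$ to be orthonormal. Let $\Pi_l$ project onto the orthogonal complement of $w_1,\dots,w_{l-1}$. By symmetry of $A_0$, the earlier answers determine $(I-\Pi_l)A_0w_l$. By orthogonal invariance of $G$, the vector $\Pi_lGw_l$ has law $N(0,\Pi_l+w_lw_l^\top)$, given the past, the hidden matrices and the stream. The player can therefore produce $\Pi_lA_0w_l$ as
$$\Pi_l(2w_l+Jw_l+\sigma_hg)+\sigma_hg'w_l .$$
Here $Jw_l+\sigma_hg$ is the result of $2m$ noisy queries, and $g'\sim N(0,1)$ is drawn by the player.

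*The player.* Suppose that the algorithm in Theorem 3 uses at most $q$ products. The player runs it on this instance, which is independent of the algorithm's coins. The player also obtains $A_0g_l$ for $\lceil\log b\rceil$ standard Gaussian vectors $g_l$, which it hides from the algorithm.

At a leaf, let $v$ be the algorithm's output. By Chebyshev's inequality, the average of $(v^\top A_0g_l)(g_l^\top v)$ is within $o(1)$ of $v^\top A_0v$ with probability $1-o(1)$. Adding $\sum_{s\le t}(x_s^\top v)^2$ gives an estimate of $v^\top A_tv$. The player raises an alarm if this estimate exceeds $5-3/(4m^2)$.

By (12), $\mathbb P_0(\text{alarm at }\tau)=o(1)$. Under $\mathbb P_\tau$, with probability at least $2/3-o(1)$,
$$v^\top A_tv\ge(1-\epsilon)(5-o(1))\ge5-\frac1{2m^2}-o(1),$$
because $\epsilon\le1/(10m^2)$. The advantage is therefore at least $2/3-o(1)$. Proposition 2 then forces
$$2m\,(q+\lceil\log b\rceil)>q_h=b^{h-o(1)} .$$
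Take the largest $b$ with $mb^{h+2}\le T$. The instance has at most $T$ rows and dimension at most $2T$, and we conclude that $q\ge T^{h/(h+2)-o(1)}$. ∎
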